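# FROM APPROXIMATE TO EXACT GLOBAL OPTIMIZATION UNDER RANDOMLY PERTURBED EXCLUSION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exclusion constraint requires at least one of several inequalities to hold, and a problem with many such constraints has exponentially many branches. Suppose that the right-hand sides of the $m$ inequalities, and no other data, receive independent uniform perturbations of size $\sigma$. Suppose also that a subroutine minimizes globally, with a fixed rule for ties, enforcing the conventional constraints and any prescribed subset of the inequalities exactly, and the others to within $\tau$. We show that a fixed $\tau$ of order $\sigma/(m^7\log m)$ suffices to compute the exact global minimizer of the perturbed problem in an expected $O(m^4)$ calls. No convexity, smoothness or constraint qualification is needed. For classes of linear problems with natural closure properties, exact solution in smoothed expected polynomial time is therefore equivalent to approximate solution in time polynomial in $1/\tau$. In particular, bounded linear problems of fixed treewidth, which are NP-hard, are solved exactly in expected polynomial time after perturbation.

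## 1. INTRODUCTION

The subject of this paper is the problem

$$\min\{f(x)\mid x\in X;\ x\notin R_j,\ j\in J\}, \tag{1}$$

where $X$ represents the conventional constraints and the exclusion regions are

$$R_j\triangleq\{x\mid \phi^i(x)>b_i\ \text{ for all } i\in I_j\}. \tag{2}$$

The sets $I_j$ partition $I\triangleq\{1,\dots,m\}$. We call the inequality $\phi^i(x)\le b_i$ a *face*. A feasible point satisfies at least one face of every region, and a choice of one face per region is a *branch*.

Mayne and Polak [1] gave algorithms for (1) whose accumulation points are stationary on every active branch. These algorithms examine all nearly active branches, and [1] closes by noting that the number of branches restricts the number of regions that can be handled. The restriction is severe in trajectory planning, one of the motivating applications, where every obstacle gives a region at every sampling instant.

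Structured problems can often be solved globally, without enumeration, if the regions may be penetrated slightly. Exact solution can still be NP-hard. The constraints

$$z_0=z_T=0,\qquad z_{t+1}=z_t+a_tu_t,\qquad u_t\in[-1,1],\qquad u_t\notin(-1,1) \tag{3}$$

encode the partition problem.

We show that this difference disappears in the sense of smoothed analysis [2]. Theorem 2 concerns any problem whose faces are displaced independently and uniformly. It reduces exact solution to an expected polynomial number of subproblems, in each of which some faces are imposed exactly and the rest are resolved to a fixed inverse polynomial accuracy. The bounds depend only on $m$ and the size of the displacement. Theorem 3 draws the resulting equivalence for linear problems, and two corollaries give classes for which the subproblems can be solved efficiently.

The closest earlier results concern discrete problems. Beier and Vöcking [3] proved that a binary problem with perturbed linear coefficients is solvable in polynomial time with high probability if and only if it has a randomized pseudopolynomial algorithm. Röglin and Vöcking [4] treated integer programs, and Röglin and Teng [5] obtained expected polynomial time for perturbed linear objectives. For mixed problems, Fattahi and Gómez [6] give formulations of banded quadratic problems with indicator variables and random data which are exact with high probability.

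The arguments in [3–5] use the random coefficients to separate the best solutions from their competitors, so that the data can be rounded. No such separation holds here. If $f(x)=\sum_t2^{-t}|x_t|$ and each $x_t$ must avoid a random interval around zero, then exponentially many branches have costs within any inverse polynomial of the optimum. Multipliers may also be arbitrarily large or small, and the set of relevant faces depends on the perturbation. Our proof therefore uses only the *order* of the optimal values, together with a counting inequality for subsets of a grid.

## 2. PRELIMINARIES

Let $X$ be a set with a linear order $\preceq$, and let $\infty$ be a symbol greater than every point of $X$. Let $\phi^i:X\to\mathbb R$, $i\in I$, be arbitrary functions. Let $\mathcal S$ be a family of subsets of $I$ which is closed under taking supersets. For (1), $\mathcal S$ consists of the sets that meet every $I_j$, but any and/or combination of faces is allowed.

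Right-hand sides $\beta$ may have entries $-\infty$. We write $I(\beta)$ for the set of indices of finite entries, and $\beta\backslash i$ for $\beta$ with its $i$th entry replaced by $-\infty$. This operation *deletes* face $i$. A point $x\in X$ is *feasible for* $\beta$ if $\{i\mid\phi^i(x)\le\beta_i\}\in\mathcal S$. For $F\subset I(\beta)$ let

$$X(F,\beta)\triangleq\{x \text{ feasible for }\beta\mid \phi^i(x)\le\beta_i\text{ for all }i\in F\}. \tag{4}$$

We assume that each such set, if nonempty, has a least element $V(F,\beta)$. We put $V(F,\beta)=\infty$ if it is empty, and $V(\beta)\triangleq V(\emptyset,\beta)$. The problem is

$$P(b):\quad\text{compute }V(b).$$

For example, let $X\subset\mathbb R^n$ be compact, let $f$ and the $\phi^i$ be continuous, and order points lexicographically by $(f(x),x_1,\dots,x_n)$. Then the assumption holds, and $V(b)$ is a global minimizer of (1) whenever (1) is feasible.

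The value $V(F,\beta)$ is nondecreasing in $F$ and nonincreasing in $\beta$. A feasible point either satisfies face $i$ or remains feasible when that face is deleted. Hence, for $i\in I(\beta)\setminus F$,

$$V(F,\beta)=\min\{V(F\cup\{i\},\beta),\ V(F,\beta\backslash i)\}. \tag{5}$$

Fix $\tau>0$, let $1_A$ denote the indicator vector of $A$, and define the relaxed value

$$W(F,\beta)\triangleq V(F,\ \beta+\tau1_{I\setminus F}). \tag{6}$$

This too is nondecreasing in $F$ and nonincreasing in $\beta$. It equals $V(F,\beta)$ when $F=I(\beta)$.

A *subroutine of resolution* $\tau$ returns, on input $(F,\beta)$, some $y\in X\cup\{\infty\}$ with

$$W(F,\beta)\preceq y\preceq V(F,\beta). \tag{7}$$

Thus it may return any point which is at least as good as the true minimizer, satisfies the faces in $F$ exactly, and is feasible when the other faces are relaxed by $\tau$. Its answers may be chosen adversarially, subject to (7).

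The next definition describes what can prevent such a subroutine from proving a lower bound $w$.

**Definition.** The triple $(F,\beta,w)$ is *0-open* if $W(F,\beta)\prec w$. For $k\ge1$ it is *$k$-open* if there is a set $G$, called a *witness*, such that $F\subset G\subset I(\beta)$ and

(i) $W(G,\beta)\prec w$;

(ii) $(G,\beta\backslash i,w)$ is $(k-1)$-open for every $i\in I(\beta)\setminus G$.

**Proposition 1**

(a) A $k$-open triple remains $k$-open if $F$ is reduced, if $w$ is increased, or if finite entries of $\beta$ are increased.

(b) If $(F,\beta,w)$ is $k$-open and $w\preceq V(F,\beta)$, then $|I(\beta)\setminus F|>k$.

**Proof**

(a) For $k=0$ this is the monotonicity of $W$. For $k\ge1$ keep the same witness and use induction.

(b) For $k=0$, $F=I(\beta)$ would give $W(F,\beta)=V(F,\beta)\succeq w$. For $k\ge1$ the same reasoning shows that a witness $G$ omits some $i\in I(\beta)$. Since $w\preceq V(G,\beta\backslash i)$, induction gives $|I(\beta)\setminus G|-1>k-1$. □

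## 3. ALGORITHMS FOR P(b)

The first algorithm computes a lower bound $Y_k(F,\beta)$ for $V(F,\beta)$. It repeatedly imposes the face whose deletion appears most costly, judging that cost by a recursive call. This is a nested form of the probing used in integer programming [7] and in satisfiability [8].

**Algorithm 1**

*Data:* $k\ge0$; $\beta$; $F\subset I(\beta)$.

*Step 0:* If $k=0$, return the subroutine's answer for $(F,\beta)$. Otherwise set $r=0$ and $G_0=F$.

*Step 1:* (Bounding) Let $y_r$ be the subroutine's answer for $(G_r,\beta)$. If $G_r=I(\beta)$, go to Step 3.

*Step 2:* (Choice of a face) Compute $Y_{k-1}(G_r,\beta\backslash i)$ for every $i\in I(\beta)\setminus G_r$. Let $z_r$ be the greatest of these values, attained at $i_r$. Set $G_{r+1}=G_r\cup\{i_r\}$, increase $r$ by one, and go to Step 1.

*Step 3:* Return $Y_k(F,\beta)\triangleq\max_{0\le s\le r}\min\{z_0,\dots,z_{s-1},y_s\}$. □

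**Proposition 2**

(a) Algorithm 1 makes at most $(m+1)^{2k}$ calls to the subroutine, and $Y_k(F,\beta)\preceq V(F,\beta)$.

(b) If $Y_k(F,\beta)\prec w\preceq V(F,\beta)$, then $(F,\beta,w)$ is $k$-open.

**Proof**

Both parts follow from (7) when $k=0$. We proceed by induction.

(a) There are at most $m+1$ passes, each with one direct call and at most $m$ recursive calls. This gives the count. Repeated use of (5) shows that, for every $s$,

$$V(F,\beta)=\min\{V(G_0,\beta\backslash i_0),\dots,V(G_{s-1},\beta\backslash i_{s-1}),V(G_s,\beta)\}\succeq\min\{z_0,\dots,z_{s-1},y_s\}.$$

(b) In the last pass $G_r=I(\beta)$, so $y_r=V(G_r,\beta)\succeq w$. By Step 3, some $z_s$ is less than $w$. Take the first such $s$. Step 3 then also gives $y_s\prec w$, so that $W(G_s,\beta)\prec w$. For every $i\in I(\beta)\setminus G_s$,

$$Y_{k-1}(G_s,\beta\backslash i)\preceq z_s\prec w\preceq V(G_s,\beta\backslash i).$$

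By induction, $G_s$ is a witness. □

**Algorithm 2**

*Data:* $b\in\mathbb R^m$; a subroutine of resolution $\tau$.

*Step 0:* Set $k=2$.

*Step 1:* Compute $y=Y_k(\emptyset,b)$ by Algorithm 1.

*Step 2:* If $y=\infty$ or $y$ is feasible for $b$, return $y$. Otherwise increase $k$ by two and go to Step 1. □

Call $b$ *$k$-bad* if $(\emptyset,b,V(b))$ is $k$-open. This property does not depend on the subroutine's choices.

**Theorem 1**

For every $b$ and $\tau$, Algorithm 2 terminates and returns $V(b)$. It continues beyond level $k$ only if $b$ is $k$-bad.

**Proof**

By Proposition 2(a), $y\preceq V(b)$. The test in Step 2 is therefore passed exactly when $y=V(b)$. If it fails, $b$ is $k$-bad by Proposition 2(b), and then $k<m$ by Proposition 1(b). □

## 4. CHOICE OF THE RESOLUTION

Let $\bar b\in\mathbb R^m$ be arbitrary and let

$$b_i=\bar b_i+\sigma\xi_i,\qquad \xi_1,\dots,\xi_m\text{ independent and uniform on }\{0,1/N,\dots,(N-1)/N\}. \tag{8}$$

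For a positive integer $H$ put

$$\Lambda\triangleq1+\lceil m\log_2(H+1)\rceil,\qquad p\triangleq m^2\Lambda/H. \tag{9}$$

For $q\ge1$, let $H_q(m)$ be the least power of two $H$ for which $p\le[2(m+1)^4]^{-q}$. For fixed $q$ we have $H_q(m)=O(m^{4q+3}\log m)$. The main result is the following.

**Theorem 2**

Let $b$ be given by (8), let $H$ divide $N$, and let $\tau=\sigma/H$.

(a) For every $r\ge0$, the probability that $b$ is $2r$-bad is at most $p^r$.

(b) If $H=H_q(m)$, the number $\nu$ of subroutine calls made by Algorithm 2 satisfies

$$(E\,\nu^q)^{1/q}\le2(m+1)^4.$$

The proof needs a counting result. A *box* is a product of arithmetic progressions, each with $H$ terms and step $\tau$. An *$i$-line* consists of the $H$ points of a box with given coordinates other than the $i$th.

**Proposition 3**

Let $C$ be a subset of a box, and let a set $A(b)\subset I$ be given for each $b\in C$. Suppose that, for all $b,b'\in C$,

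(i) $b\le b'$ implies $A(b)\subset A(b')$;

(ii) the inequality $b'\ge b+\tau1_{A(b)}$ does not hold.

Let $n_i$ be the number of $i$-lines which meet $C_i\triangleq\{b\in C\mid i\in A(b)\}$. Then $|C|\le\sum_in_i$.

**Proof**

Call a point of $C_i$ an *$i$-top* if it is the highest point of $C_i$ on its $i$-line. There are $n_i$ such points. Define a permutation $T_i$ of $C$ as follows. It fixes $C\setminus C_i$. On each $i$-line it sends every point of $C_i$ to the next higher one, and the $i$-top to the lowest.

For $b\in C$ put $b^0=b$ and $b^i=T_ib^{i-1}$, $i=1,\dots,m$. Suppose there is no $i$ for which $b^{i-1}$ is an $i$-top. Then $b^0\le b^1\le\dots\le b^m$. If $i\in A(b)$, then $i\in A(b^{i-1})$ by (i), so step $i$ raises coordinate $i$ by at least $\tau$. Thus $b^m\ge b+\tau1_{A(b)}$, contrary to (ii).

Hence every $b\in C$ has an index $i$ for which $b^{i-1}$ is an $i$-top. Since $b\mapsto b^{i-1}$ is a bijection, a given $i$ serves exactly $n_i$ points. □

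*Comment:* The case $A(b)\equiv I$ is the projection inequality for weak antichains of Engel, Mitsis, Pelekis and Reiher [9].

**Proof of Theorem 2**

(a) Conditional on the fractional parts of the numbers $H\xi_i$, the vector $b$ is uniform on a box $\Omega$. Let $B_k$ be the set of $k$-bad points of $\Omega$. For $i\ne l$ let

$$B_k^{l,i}\triangleq\{b\in\Omega\mid(\emptyset,\ b\backslash l\backslash i,\ V(b\backslash l\backslash i))\text{ is }k\text{-open}\}.$$

This is the $k$-bad set of the problem from which faces $l$ and $i$ have been removed. Membership in it does not depend on $b_l$ or $b_i$. We shall prove that, for $k\ge2$,

$$|B_k|\le\frac{\Lambda}{H}\sum_{l\ne i}|B_{k-2}^{l,i}|, \tag{10}$$

the sum being over ordered pairs. The reduced problems are of the same type and have fewer faces, so (a) follows from (10) by induction on $r$.

*(α) A hierarchy of intervals.* The values $V(b)$ and $V(b\backslash i)$, for $b\in\Omega$ and $i\in I$, form an ordered list with at most $(H+1)^m$ distinct members. Split the list into a lower and an upper half, as evenly as possible, and continue until only singletons remain. Call every set that occurs, including the whole list, an *interval*. Each value lies in at most $\Lambda$ intervals.

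For an interval $Q$, let $w_Q$ be the least member of its upper half, or its only member if $Q$ is a singleton. If $Q$ is the smallest interval containing two values $u\preceq u'$, then $u\preceq w_Q\preceq u'$.

*(β) A partition of $B_k$.* For each $b\in B_k$ fix a witness $G$ for $(\emptyset,b,V(b))$. Since $W(I,b)=V(I,b)\succeq V(b)$, we have $G\ne I$. Choose $l\notin G$ with $V(b\backslash l)$ as large as possible. Let $Q$ be the smallest interval containing $V(b)$ and $V(b\backslash l)$, and place $b$ in the class $C(l,Q)$. Every member of this class satisfies

$$V(b)\in Q,\qquad V(b\backslash l)\in Q,\qquad V(b)\preceq w_Q\preceq V(b\backslash l). \tag{11}$$

*(γ) Application of Proposition 3.* Fix $C=C(l,Q)$. For $b\in C$ define

$$A(b)\triangleq\{i\ne l\mid V(b\backslash i)\preceq\max Q,\ \text{ and }(\emptyset,\ b\backslash l\backslash i,\ w_Q)\text{ is }(k-2)\text{-open}\}. \tag{12}$$

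Hypothesis (i) follows from the monotonicity of $V$ and Proposition 1(a).

To verify (ii), take $b\in C$ with its witness $G$. The triple $(G,b\backslash l,V(b))$ is $(k-1)$-open, so it has a witness $G'\supset G$. Let $i\notin G'$, $i\ne l$. The choice of $l$ gives

$$V(b\backslash i)\preceq V(b\backslash l)\preceq\max Q.$$

Also $(G',b\backslash l\backslash i,V(b))$ is $(k-2)$-open. By (11) and Proposition 1(a), so is $(\emptyset,b\backslash l\backslash i,w_Q)$. Hence $i\in A(b)$.

We have shown that $I\setminus G'\subset A(b)\cup\{l\}$. Consequently any $b'\ge b+\tau1_{A(b)}$ satisfies

$$V(b'\backslash l)\preceq W(G',b\backslash l)\prec V(b)\preceq w_Q.$$

By (11), such a $b'$ is not in $C$. This proves (ii). Proposition 3 now gives

$$|C(l,Q)|\le\sum_{i\ne l}n_i(l,Q), \tag{13}$$

where $n_i(l,Q)$ counts the $i$-lines containing a point $b\in C(l,Q)$ with $i\in A(b)$.

*(δ) Counting the lines.* Fix $l$ and $i$, and consider a line counted by $n_i(l,Q)$, with its point $b$. By (11),

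$$w_Q\preceq V(b\backslash l)\preceq V(b\backslash l\backslash i).$$

So (12) and Proposition 1(a) show that $b\in B_{k-2}^{l,i}$. That set is a union of $i$-lines. Hence at most $|B_{k-2}^{l,i}|/H$ different lines are ever counted.

Moreover $V(b)\preceq V(b\backslash i)\preceq\max Q$ and $V(b)\in Q$, so $V(b\backslash i)\in Q$. The value $V(b\backslash i)$ is constant on the line. The line is therefore counted for at most $\Lambda$ intervals $Q$. It follows that

$$\sum_Qn_i(l,Q)\le\Lambda\,|B_{k-2}^{l,i}|/H.$$

Summing (13) over $l$ and $Q$ yields (10).

(b) Level $2r$ costs at most $(m+1)^{4r}$ calls. By Theorem 1 and part (a), it is reached with probability at most $p^{r-1}$. Minkowski's inequality gives

$$(E\,\nu^q)^{1/q}\le\sum_{r\ge1}(m+1)^{4r}p^{(r-1)/q}\le(m+1)^4\sum_{r\ge1}2^{1-r}=2(m+1)^4.\qquad\square$$

The resolution is never refined, and for fixed $q$ it suffices to have $O(\log m)$ random bits per face. The next result shows that, for branching methods, the ratio $\tau/\sigma$ must decrease polynomially with $m$.

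Call a family of pairs $(F,\beta)$, each $\beta$ obtained from $b$ by deletions, a *certificate* if the sets $X(F,\beta)$ cover $X(\emptyset,b)$ and every pair satisfies $W(F,\beta)\succeq V(b)$. Branch and bound must produce a certificate when the subroutine always answers $W$.

**Proposition 4**

Let $2\tau\le\sigma\le1$. There is a problem with $m=2n$ faces, whose right-hand sides are independent and uniform on real intervals of length $\sigma$, for which the smallest certificate has expected size at least $4^r$, where $r=\lfloor\frac12\sqrt{n\tau/\sigma}\rfloor$.

**Proof:** See Appendix. □

## 5. LINEAR PROBLEMS

A *linear problem* has rational data, with

$$X=\{x\mid Mx\le a\}\subset[-1,1]^n,\qquad f(x)=\langle c,x\rangle,\qquad\phi^i(x)=\langle g_i,x\rangle,\qquad\|g_i\|_1\le1,$$

and with $\mathcal S$ given by an and/or formula. Its encoding length is $L$. A class of such problems is *closed* if it is preserved by changing $c$, by changing $b$, and by appending a face to the inequalities defining $X$.

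In this section time means bit operations. The numbers $\sigma,\tau,\varepsilon\le1$ are powers of $1/2$, and $N$ is a power of two. Algorithms may be randomized, but must never give a wrong answer.

**Theorem 3**

For a closed class of linear problems the following are equivalent.

(A) Some algorithm, in expected time polynomial in $L$, $1/\tau$ and $\log(1/\varepsilon)$, either correctly reports that no point is feasible for $b$, or returns a point feasible for $b+\tau1_I$ whose cost is at most $\varepsilon$ above the optimal cost for $b$.

(B) Some algorithm, given $\sigma$ and a problem of the class perturbed as in (8) with $N\ge H_1(m)$, solves that problem exactly in expected time polynomial in $L$, $1/\sigma$ and $\log N$.

**Proof**

Suppose (B) holds. Perturb $b$ with $\sigma=\tau$ and $N=H_1(m)$, and solve exactly. The new right-hand side lies between $b$ and $b+\tau1_I$, which gives (A).

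Suppose (A) holds. Order points lexicographically by $(\langle c,x\rangle,x_1,\dots,x_n)$ and put $\tau=\sigma/H_1(m)$. By Theorems 1 and 2, it suffices to implement (7) within one polynomial bound on the expected time of every call.

Let $\mathcal V$ be the set of vertices of all polytopes

$$\{x\in X\mid\langle g_i,x\rangle\le b_i',\ i\in S\},\qquad S\subset I,\quad b'_i\in\{b_i,b_i+\tau\}. \tag{14}$$

Every finite value $V(F,\beta)$ that arises is the least point of a finite union of these polytopes, so it lies in $\mathcal V$. By Cramer's rule we can compute an integer $\Delta$ of polynomial length such that, at any two points of $\mathcal V$, each of the $n+1$ keys either agrees or differs by at least $1/\Delta$. Put

$$\theta=1/(8\Delta),\qquad c'=c+(\theta,\theta^2,\dots,\theta^n).$$

If $u\prec u'$ in $\mathcal V$ and their first differing key has index $s\in\{0,\dots,n\}$, then

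$$\langle c',u'-u\rangle\ge\theta^s(1/\Delta-4\theta)\ge\theta^n/(2\Delta). \tag{15}$$

Choose $\varepsilon$ of polynomial length below this last number.

Given $(F,\beta)$, append the faces in $F$ to $X$, give each deleted face the right-hand side $-3$, and apply (A) with objective $c'$. If infeasibility is reported, return $\infty$. Otherwise let $x$ be the point obtained, and put

$$b'=\beta+\tau1_{I\setminus F},\qquad S=\{i\mid\langle g_i,x\rangle\le b'_i\}.$$

Then $F\subset S$ and $S\in\mathcal S$. Return a vertex $y$ minimizing $\langle c',\cdot\rangle$ on the polytope (14).

Since $y\in X(F,b')$, we have $y\succeq W(F,\beta)$. If $V(F,\beta)$ is finite, then

$$\langle c',y\rangle\le\langle c',x\rangle\le\langle c',V(F,\beta)\rangle+\varepsilon,$$

and (15) gives $y\preceq V(F,\beta)$. □

A linear problem of the form (1) has *width* $d$ if it is supplied with a tree whose nodes carry sets of at most $d$ variables, called *bags*, such that:

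- the bags containing any given variable form a nonempty subtree;
- the variables of each row of $M$, and of each region, lie in a single bag.

This is the usual condition of bounded treewidth. Bienstock and Muñoz [10] approximate polynomial problems of bounded treewidth, allowing small violations in all the polynomial constraints. Property (A) requires more, since the inequalities $Mx\le a$ must hold exactly, however badly they are conditioned.

**Proposition 5**

For fixed $d$, the linear problems of width $d$ satisfy (A), with a deterministic algorithm.

**Proof:** See Appendix. □

This class is closed, so Theorem 3 applies.

**Corollary 1**

For fixed $d$, linear problems of width $d$ which are perturbed as in (8), with $N\ge H_1(m)$, can be solved to exact global optimality in expected time polynomial in $L$, $1/\sigma$ and $\log N$. □

*Comment:* Corollary 1 covers systems $z_{t+1}=A_tz_t+B_tu_t$ with fixed state and control dimensions, bounded polyhedral stage constraints, convex piecewise linear stage costs, and any number of overlapping polyhedral obstacles at each instant. The expected time is polynomial in the horizon and in the number of obstacles. Neither controllability nor stability is assumed. Each face must receive its own perturbation at each instant. Without perturbation, the class contains a scaled copy of (3).

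The second application has no restriction on width. A *monotone system* has rational data and variables $\lambda\in[-1,1]$ and $x\in[-R,R]^n$. All its other conventional constraints, and all its faces, have the form

$$x_u+\lambda-\langle\pi,x\rangle\le\text{constant},\qquad\pi\ge0. \tag{16}$$

The faces of any one region share the same index $u$. We seek the lexicographically greatest feasible $(\lambda,x)$.

**Proposition 6**

Monotone systems have a subroutine of resolution $\tau$ which runs in time polynomial in $L$, $R$ and $1/\tau$.

**Proof:** See Appendix. □

**Corollary 2**

Monotone systems perturbed as in (8), with $N\ge H_1(m)$, can be solved exactly in expected time polynomial in $L$, $R$, $1/\sigma$ and $\log N$. □

*Comment:* Consider a mean-payoff game on $n$ positions, with payoffs $r_{uv}\in[-1,1]$. Require $x_u+\lambda-x_v\le r_{uv}$ for every move at a position of the minimizer, and for some move at a position of the maximizer. For a fixed choice of the latter moves, the system is solvable exactly when every resulting cycle has mean at least $\lambda$. Shortest paths then give a solution with $R=2n$.

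By positional determinacy [11], the greatest feasible $\lambda$ is thus the least value of the game over all starting positions. Corollary 2 computes it in expected polynomial time when the payoffs of the maximizer's moves are perturbed. Loff and Skomra [12] obtained polynomial time with high probability for ergodic games with all payoffs perturbed.

## 6. CONCLUSION

When the faces are displaced independently at random, exact global optimization costs only polynomially more, in expectation, than solving the subproblems (7) at a fixed inverse polynomial resolution. This holds for arbitrary objectives and arbitrary and/or combinations of inequalities. The subproblems can themselves be hard; they are tractable for the two classes treated in Section 5. The minimizer found is that of the perturbed problem. If the nominal right-hand sides are first lowered by $\sigma$, it is also feasible for the nominal problem. Theorem 2 and Proposition 4 place the largest ratio $\tau/\sigma$ that permits polynomial branching between $m^{-7}$ and $m^{-1}$, up to logarithmic factors. The exact exponent remains open.

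## APPENDIX

**Proof of Proposition 4**

Let $X=[-2,2]^n$ and $f(x)=\sum_t|x_t|$, with ties broken lexicographically. Region $t$ has faces $x_t\le b_t^-$ and $-x_t\le b_t^+$, with right-hand sides uniform on $[-2,-2+\sigma)$. Let $f^*$ be the optimal cost. Let $Z$ be the set of points with $x_t\in\{b_t^-,-b_t^+\}$ for all $t$ and $f(x)<f^*+\tau$.

Suppose $X(F,\beta)$ contains two points of $Z$. They differ in the sign of some $x_t$, so neither face of region $t$ lies in $F$. Move coordinate $t$ of either point a distance $\tau$ towards zero. The result is feasible for the relaxation (6) and costs less than $f^*$. Thus $W(F,\beta)\prec V(b)$. Every certificate therefore has at least $|Z|$ members.

The gaps $|b_t^+-b_t^-|$ are independent, with density at least $1/\sigma$ on $[0,\sigma/2]$. Any $r$ given gaps sum to less than $\tau$ with probability at least $(\tau/\sigma)^r/r!$. Each such set of gaps yields a different point of $Z$. Hence, for $r\ge1$,

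$$E|Z|\ge\binom nr\frac{(\tau/\sigma)^r}{r!}\ge\Big(\frac{n\tau}{\sigma r^2}\Big)^r\ge4^r.$$

The case $r=0$ is immediate. □

**Proof of Proposition 5**

We construct a test which, given $v$, does one of two things. It either returns a point feasible for $b+\tau1_I$ with cost at most $v$, or shows that no point feasible for $b$ has cost at most $v$. Bisection on $v\in[-\|c\|_1-1,\|c\|_1]$ then yields (A).

*(α) The cost.* By duplicating bags, make the tree rooted and binary, with $T$ nodes. Assign each variable and each region to one node whose bag contains it. For each node $t$ add a variable $s_t$, constrained to equal the cost of the variables assigned to $t$ plus the variables $s_u$ of its children. Put these new variables in the bag of $t$. Require $s_{\rm root}\le v$.

Together with $Mx\le a$, these constraints define a polytope $P$. Each constraint lies in one bag, and bags have size at most $D\triangleq d+3$. If $P$ is empty the test is finished.

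*(β) Coordinates on the edges.* For an edge $e$ of the tree, let $\Pi_e$ be the projection onto the variables shared by its two bags. We choose coordinates adapted to $\Pi_eP$, in the manner of a barycentric spanner [13].

Let $w^0$ be a vertex of $P$. Given $w^0,\dots,w^{r-1}$, stop if their projections affinely span $\Pi_eP$. Otherwise choose an affine function $\ell_r$ which vanishes at these projections but not on all of $\Pi_eP$. Let $w^r$ be a vertex of $P$ maximizing $|\ell_r\circ\Pi_e|$, and scale $\ell_r$ so that $\ell_r(\Pi_ew^r)=1$. Linear programming performs these steps in polynomial time.

Let $\rho\le D$ be the last index. Every $y\in P$ has unique coordinates $\alpha_r$, affine in $y$, such that

$$\Pi_e(y-w^0)=\sum_{r=1}^{\rho}\alpha_r\,\Pi_e(w^r-w^0).$$

Then $\ell_r(\Pi_ey)=\alpha_r+\sum_{s>r}\alpha_s\ell_r(\Pi_ew^s)$. Since $|\ell_r|\le1$ on $\Pi_eP$, we obtain $|\alpha_r|\le1+\sum_{s>r}|\alpha_s|$, and hence $|\alpha_r|\le2^D$. Cover $[-2^D,2^D]^\rho$ by closed *cells* of side $h\triangleq\tau/(4DT)$. For fixed $d$ their number is polynomial.

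*(γ) Dynamic programming.* At node $t$, divide the range of the original variables in its bag into closed cubes of side $\tau/4$. Retain a cube if its centre avoids all regions assigned to $t$ when the faces are relaxed by $\tau/4$. Since $\|g_i\|_1\le1$, every point feasible for $b$ projects into a retained cube. Also, every point of a retained cube avoids those regions when the faces are relaxed by $\tau/2$.

A choice of cells on the at most three edges at $t$ is *admissible* if some $y^t\in P$ has its coordinates in those cells and projects into a retained cube. This is decided by polynomially many linear programs. Dynamic programming from the leaves then finds one cell per edge, admissible at every node, if such an assignment exists. A point feasible for $b$ with cost at most $v$ would provide one. So if there is none, the test is finished.

*(δ) Exact matching.* Suppose an assignment is found, with points $y^t\in P$. Let edge $e$ join $t$ to its parent $u$. The coordinates of $y^t$ and $y^u$ on $e$ lie in the same cell, so

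$$\Pi_e(y^t-y^u)=\sum_r\gamma_r\,\Pi_e(w^r-w^0),\qquad|\gamma_r|\le h.$$

Put $\kappa=Dh$ and

$$q_e^+=w^0+\sum_{\gamma_r>0}\frac{\gamma_r}{\kappa}(w^r-w^0),\qquad q_e^-=w^0+\sum_{\gamma_r<0}\frac{|\gamma_r|}{\kappa}(w^r-w^0).$$

These are convex combinations of points of $P$, and

$$\Pi_e(y^t+\kappa q_e^-)=\Pi_e(y^u+\kappa q_e^+). \tag{A1}$$

For any node $t$ and edge $e$, let $q_{e,t}$ be $q_e^-$ if $t$ lies below $e$, and $q_e^+$ otherwise. Define

$$\hat y^t\triangleq\frac{y^t+\kappa\sum_eq_{e,t}}{1+\kappa(T-1)}\in P.$$

The two ends of an edge lie on the same side of every other edge. So by (A1), the points $\hat y^t$ at adjacent nodes agree on their shared variables. By the subtree property, there is a single vector $\hat y$ which agrees with $\hat y^t$ on bag $t$ for every $t$. Each constraint of $P$ lies in one bag, so $\hat y\in P$.

Finally, on bag $t$ the original variables of $\hat y$ differ from those of $y^t$ by at most $2\kappa T=\tau/2$. Hence the original variables of $\hat y$ form a point feasible for $b+\tau1_I$, with cost at most $v$. □

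**Proof of Proposition 6**

Fix $(F,\beta)$. We first describe a test for a given $\lambda$. It combines linear programming with the value iteration used for energy games [14].

Maintain a vector $\bar x$, initially $(R,\dots,R)$, such that $z\le\bar x$ whenever $(\lambda,z)\in X(F,\beta)$. Consider the points $x\le\bar x$ which, with this $\lambda$, satisfy the conventional constraints and the faces in $F$. If there are none, the test *fails*, and $X(F,\beta)$ has no point with this $\lambda$. Otherwise, by (16), this polytope is closed under componentwise maxima. Its greatest element $x$ is found by maximizing $\sum_ux_u$.

Suppose some region, with index $u$, has all its undeleted faces violated at $x$ by more than $\tau$. Any feasible $z$ satisfies $z\le x$, and satisfies one of these faces, say face $i$. Therefore

$$z_u\le\beta_i-\lambda+\langle\pi,z\rangle\le\beta_i-\lambda+\langle\pi,x\rangle<x_u-\tau\le\bar x_u-\tau.$$

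Lower $\bar x_u$ by $\tau$ and repeat. There are at most $n(2R/\tau+1)$ repetitions. If no such region exists, the test *succeeds*. In that case $(\lambda,x)$ is feasible for the relaxation (6), and $x\ge z$ for all $(\lambda,z)\in X(F,\beta)$.

If the test succeeds at $\lambda=1$, return its point. Feasibility is preserved when $\lambda$ decreases, so if the test fails at $\lambda=-1$, return $\infty$.

Otherwise let $\lambda^*$ be the greatest $\lambda$ occurring in $X(F,\beta)$, or $-\infty$ if that set is empty. When finite, it is a coordinate of a vertex. Its denominator is then at most a computable integer $\Delta$ of polynomial length. Bisection finds $\lambda_0<\lambda_1<\lambda_0+\Delta^{-2}$, with success at $\lambda_0$ and failure at $\lambda_1$. Thus $\lambda^*<\lambda_1$.

At most one fraction with denominator at most $\Delta$ lies in $[\lambda_0,\lambda_1)$, and continued fractions find it. If it exists and the test succeeds there, return that point. Otherwise $\lambda^*<\lambda_0$, and we return the point found at $\lambda_0$.

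The returned point is feasible for the relaxation. Either its $\lambda$ exceeds $\lambda^*$, or its $\lambda$ equals $\lambda^*$ and its $x$ dominates every feasible vector with that $\lambda$. This is (7). □
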